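# A Short Proof of Strong Convergence of a Double Projection Method for Monotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality on a closed convex subset of a real Hilbert space, with an operator that is monotone and uniformly continuous on bounded sets. Kanzow and Shehu proved that their double projection method converges strongly to the solution nearest to the starting point. We give a short, self-contained proof under slightly weaker conditions on the parameters. As in their analysis, the points produced by the line search are feasible. The proof needs no bound on the iterates, no subsequence of the iterates, and no case distinction on the stepsizes. These are replaced by one uniform estimate on a ball around the starting point that contains no solution.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The variational inequality VI$(A,C)$ asks for a point $p\in C$ with

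$$\langle Ap,x-p\rangle\ge 0\quad\forall x\in C. \tag{1}$$

We write SOL for the set of these points, and

$$r(w):=w-P_C(w-Aw),\qquad w\in C, \tag{2}$$

for the residual, where $P_C$ is the metric projection onto $C$.

Korpelevich's extragradient method [8] solves monotone problems with a stepsize determined by a Lipschitz constant of $A$. Iusem and Svaiter [5] dispensed with this constant by means of a line search along the residual and a projection onto a separating hyperplane; see [4] for infinite-dimensional spaces. Kanzow and Shehu [6] combined such a step with the anchoring technique of Halpern [3]. Their main result [6, Thm. 4.3] assumes that $A$ is monotone and uniformly continuous on bounded subsets of $C$, that SOL is nonempty, and that the anchoring and relaxation parameters satisfy conditions recalled in Section 3. It states that the iterates converge strongly to $z:=P_{\rm SOL}x_1$, where $x_1$ is the starting point.

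The proof in [6] first bounds the iterates and several auxiliary sequences. It then selects a subsequence along which an error term attains its limit inferior, and shows that a chain of differences tends to zero along it. The residual is treated in two cases, according to whether the stepsizes approach zero. Finally, a weak limit is identified as a solution and a lemma on recursive inequalities is applied.

The shortest alternative known to us is the general argument for Halpern iterations of strongly quasi-nonexpansive mappings, as presented in [7, Thm. 2.3]. It too begins by bounding the iterates, and it continues with nested subsequences and a lemma of Saejung and Yotkaew [11]. Its demiclosedness hypothesis would still have to be verified by an analysis of the line search. The recent finite-dimensional treatment in [1] also rests on a subsequence lemma.

We show that most of this work can be avoided. Take a ball around $x_1$ whose radius is slightly less than $\|x_1-z\|$. Outside the ball, the anchoring step is almost harmless. Inside the ball there is no solution, so the projection step gains a fixed amount, which eventually outweighs the cost of anchoring. All bounds on $A$ are derived from this ball, which is fixed in advance, and nothing has to be known about the asymptotic behaviour of the iterates or the stepsizes. This proves the full theorem of [6], with the line search understood to stay in the domain $C$ of $A$ (Remark 3.4). It also shows that the relaxation parameters need not be bounded away from $1$.

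The individual tools have precedents. Lemma 4.1 is the standard estimate for hyperplane projection methods [5, 6], and the limit passage in Proposition 4.2 is Minty's argument [9], also used in [6]. Writing the anchoring error in terms of squared distances is customary in CAT(0) spaces; see [10] and [7, (2.4)]. Uniform progress away from a fixed point set appears in the quasi-shrinking mappings of Yamada and Ogura [13], and $\varepsilon$–$\delta$ statements replace weak cluster points in proof mining [2]. The last lines of our proof are the elementary computation behind Xu's lemma [14, Lem. 2.5]. Our contribution is the localization to a ball without solutions, which we have not found in the literature, and the resulting simplification.

Section 2 collects the background. Section 3 describes the method and analyses its line search. The convergence theorem is proved in Section 4, and Section 5 contains some closing comments.

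## 2 Preliminaries

We use the following textbook facts about Hilbert spaces. Every sequence in a bounded closed convex set has a subsequence converging weakly to a point of that set. For $u,v\in H$ and $t\in[0,1]$,

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2. \tag{3}$$

The projection $P_C$ is nonexpansive and satisfies $\langle u-P_Cu,\,x-P_Cu\rangle\le0$ for all $u\in H$ and $x\in C$.

For $u=w-Aw$ we have $P_Cu=w-r(w)$, and the last inequality becomes

$$\langle Aw,x-w\rangle\ \ge\ \|r(w)\|^2+\langle r(w),\,x-w-Aw\rangle\quad\forall w,x\in C. \tag{4}$$

In particular, $r(w)=0$ implies $w\in{\rm SOL}$. The choice $x=w$ gives

$$\langle Aw,r(w)\rangle\ge\|r(w)\|^2\quad\forall w\in C. \tag{5}$$

Both parts of the next lemma are well known, cf. [9] and [4]. We include their proofs.

**Lemma 2.1.** *Let $A:C\to H$ be monotone and uniformly continuous on bounded subsets of $C$.*

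*(a) A point $p\in C$ belongs to* SOL *if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$. In particular,* SOL *is closed and convex.*

*(b) The mappings $A$ and $r$ are bounded on every bounded set $B\subseteq C$.*

*Proof.* (a) If $p\in{\rm SOL}$, then $\langle Ax,x-p\rangle\ge\langle Ap,x-p\rangle\ge0$. For the converse, apply the inequality to $p+t(x-p)$ in place of $x$, divide by $t$, and let $t\downarrow0$.

(b) Passing to the convex hull, we may assume that $B$ is convex. Fix $v\in B$, and choose $m\in\mathbb N$ such that $\|Ax-Ay\|\le1$ whenever $x,y\in B$ and $\|x-y\|\le\operatorname{diam}(B)/m$. Dividing the segment from $v$ to $w\in B$ into $m$ equal parts gives $\|Aw\|\le\|Av\|+m$. Moreover, $\|r(w)\|=\|P_Cw-P_C(w-Aw)\|\le\|Aw\|$. $\square$

## 3 Projection-type Method

The hypotheses on the problem are those of [6].

**Assumption 3.1.**

(a) The set $C\subseteq H$ is nonempty, closed and convex.

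(b) The operator $A:C\to H$ is monotone, and uniformly continuous on each bounded subset of $C$.

(c) ${\rm SOL}\neq\emptyset$.

The method has anchoring parameters $\alpha_n$ and relaxation parameters $\beta_n$.

**Assumption 3.2.** We have $\alpha_n\in(0,1)$, $\beta_n\in(0,1]$, $\sum_{n=1}^\infty\alpha_n=\infty$, and $\alpha_n/\beta_n\to0$.

In [6] it is further required that $\alpha_n\to0$, which follows from the above, and that $\beta_n\le b$ for some $b<1$, which we do not need.

We describe the projection step as a mapping $T:C\to C$. Fix $\gamma,\sigma\in(0,1)$ and $s>0$, and let $w\in C$ with $r(w)\ne0$. Call $\eta>0$ *acceptable* at $w$ if

$$w-\eta r(w)\in C\quad\text{and}\quad\big\langle A(w-\eta r(w)),\,r(w)\big\rangle\ge\frac\sigma2\|r(w)\|^2. \tag{6}$$

Let $\eta(w)$ be the largest acceptable number among $s,s\gamma,s\gamma^2,\dots$, and put

$$y:=w-\eta(w)r(w),\qquad \lambda:=\frac{\langle Ay,w-y\rangle}{\|Ay\|^2},\qquad Tw:=P_C(w-\lambda Ay),\qquad d(w):=\lambda\|Ay\|. \tag{7}$$

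Thus $d(w)$ is the distance from $w$ to the hyperplane through $y$ with normal $Ay$. If $r(w)=0$, put $Tw:=w$ and $d(w):=0$.

**Algorithm 3.3** (Kanzow and Shehu [6]). *Choose $x_1\in C$. For $n=1,2,\dots$, compute*

(S.1) $\quad w_n:=(1-\alpha_n)x_n+\alpha_nx_1$,

(S.2) $\quad x_{n+1}:=(1-\beta_n)w_n+\beta_nTw_n$.

**Remark 3.4.** (a) The method in [6] stops if $r(w_n)=0$, and its convergence theorem concerns the runs that never stop. Our definition of $T$ leaves those runs unchanged and lets the others continue.

(b) The first condition in (6) is automatic for $\eta\le1$, because $w-\eta r(w)$ then lies between $w$ and $P_C(w-Aw)$. For $s>1$, a trial point may leave the domain $C$ of $A$, and (6) rejects it. This condition is not written into the stepsize rule of [6], but the analysis there takes the accepted points to lie in $C$; see [6, Rem. 3.4 (a)] and the proof of [6, Prop. 4.1]. Every run with that property is a run of Algorithm 3.3. We make no claim about runs that accept infeasible points by using an extension of $A$ beyond $C$. $\Diamond$

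The following lemma contains everything we need about the line search.

**Lemma 3.5.** *Let Assumption 3.1 hold. Let $K\subseteq C$ be bounded, and suppose that $\|r(w)\|\ge\rho>0$ for all $w\in K$. Then $\eta(w)$ and the quantities in (7) are well-defined on $K$, and there is a $\delta>0$ such that $d(w)\ge\delta$ for all $w\in K$.*

*Proof.* By Lemma 2.1 (b), $r$ is bounded on $K$. Hence

$$B:=C\cap\{w-\eta r(w): w\in K,\ 0\le\eta\le s\}$$

is bounded, and there is an $M>0$ with $\|Ax\|\le M$ on $B$. Uniform continuity on $B$ provides a $\tau\in(0,\min\{1,s\}]$ such that

$$\|A(w-\eta r(w))-Aw\|\le\rho/2\quad\text{for all } w\in K,\ \eta\in(0,\tau].$$

For these $w$ and $\eta$, inequality (5) yields

$$\big\langle A(w-\eta r(w)),r(w)\big\rangle\ge\|r(w)\|^2-\frac\rho2\|r(w)\|\ge\frac12\|r(w)\|^2 .$$

So every $\eta\in(0,\tau]$ is acceptable. One of the numbers $s\gamma^j$ lies in $(\gamma\tau,\tau]$, hence $\eta(w)$ exists and exceeds $\gamma\tau$. By (6),

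$$\langle Ay,w-y\rangle=\eta(w)\langle Ay,r(w)\rangle\ge\gamma\tau\sigma\rho^2/2 .$$

Therefore $Ay\ne0$ and $\lambda>0$. Since $y\in B$, we may take $\delta:=\gamma\tau\sigma\rho^2/(2M)$. $\square$

Taking for $K$ a single point with nonzero residual, we see that $T$ is defined on all of $C$. Thus Algorithm 3.3 is well-defined, and $x_n,w_n\in C$ by convexity.

## 4 Convergence Analysis

We first check that $d(w)$ measures the progress made by $T$.

**Lemma 4.1.** *Let Assumption 3.1 hold. For all $w\in C$ and $z\in{\rm SOL}$,*

$$\|Tw-z\|^2\le\|w-z\|^2-d(w)^2 .$$

*Proof.* We may assume that $r(w)\ne0$. Lemma 2.1 (a) gives $\langle Ay,y-z\rangle\ge0$, so $\langle Ay,w-z\rangle\ge\langle Ay,w-y\rangle=\lambda\|Ay\|^2$. As $P_C$ is nonexpansive and $\lambda>0$,

$$\|Tw-z\|^2\le\|w-z\|^2-2\lambda\langle Ay,w-z\rangle+\lambda^2\|Ay\|^2\le\|w-z\|^2-\lambda^2\|Ay\|^2. \qquad\square$$

This progress is uniform on every bounded closed convex set without solutions.

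**Proposition 4.2.** *Let Assumption 3.1 hold, and let $K\subseteq C$ be bounded, closed, convex and disjoint from* SOL*. Then there is a $\delta>0$ such that $d(w)\ge\delta$ for all $w\in K$.*

*Proof.* By Lemma 3.5, it suffices to show that $\|r\|$ is bounded away from zero on $K$. Otherwise there are $p_k\in K$ with $r(p_k)\to0$, and we may assume that $p_k\rightharpoonup p\in K$. For each $x\in C$, monotonicity and (4) give

$$\langle Ax,x-p_k\rangle\ge\langle Ap_k,x-p_k\rangle\ge\langle r(p_k),\,x-p_k-Ap_k\rangle .$$

The right-hand side tends to zero by Lemma 2.1 (b), so $\langle Ax,x-p\rangle\ge0$. Lemma 2.1 (a) now gives $p\in K\cap{\rm SOL}$, a contradiction. $\square$

The convergence theorem follows by applying this to a ball around $x_1$.

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, the iterates $x_n$ of Algorithm 3.3 converge in norm to $z:=P_{\rm SOL}x_1$.*

*Proof.* The point $z$ exists by Lemma 2.1 (a). Put $R:=\|x_1-z\|$ and $a_n:=\|x_n-z\|^2$. By (3) and Lemma 4.1,

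$$\begin{aligned}
a_{n+1}&\le(1-\beta_n)\|w_n-z\|^2+\beta_n\|Tw_n-z\|^2\\
&\le\|w_n-z\|^2-\beta_nd(w_n)^2\\
&=(1-\alpha_n)a_n+\alpha_nR^2-\alpha_n(1-\alpha_n)\|x_n-x_1\|^2-\beta_nd(w_n)^2 .
\end{aligned}$$

Since $\|w_n-x_1\|^2=(1-\alpha_n)^2\|x_n-x_1\|^2\le(1-\alpha_n)\|x_n-x_1\|^2$, we obtain

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\Big[R^2-\|w_n-x_1\|^2-\frac{\beta_n}{\alpha_n}d(w_n)^2\Big]. \tag{8}$$

Let $\varepsilon>0$, and consider the possibly empty set

$$K:=\{w\in C:\ \|w-x_1\|^2\le R^2-\varepsilon\}.$$

It is bounded, closed and convex. It contains no solution, because $R$ is the distance from $x_1$ to SOL. Take $\delta$ from Proposition 4.2, and choose $N$ such that $(\beta_n/\alpha_n)\delta^2\ge R^2$ for all $n\ge N$.

Let $n\ge N$. If $w_n\in K$, the bracket in (8) is at most $0$ by the choice of $N$. If $w_n\notin K$, it is less than $\varepsilon$ by the definition of $K$. Hence $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ for all $n\ge N$, and therefore

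$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$

The product tends to zero because $\sum_k\alpha_k=\infty$. Thus $\limsup_{n}a_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to z$. $\square$

**Remark 4.4.** (a) Compared with [6], the boundedness results for the iterates (Proposition 4.1 and Corollary 4.2 there) are no longer needed; only the one-step estimate of our Lemma 4.1 remains. Step 1 of the proof of [6, Thm. 4.3], which extracts a subsequence and derives the chain of limits, disappears. That step is where $\beta_n\le b<1$ was used. The three separate arguments about the line search in [6], for finite termination, for vanishing stepsizes and for nonvanishing stepsizes, are replaced by our Lemma 3.5. Weak compactness is used once, in Proposition 4.2, which does not involve the iterates.

(b) Theorem 4.3 is not a direct instance of [7, Thm. 2.3]. The demiclosedness property used there would be needed for the mappings $T_n:=(1-\beta_n)I+\beta_nT$. If $\beta_n\to0$, as [6] permits, then $T_nw-w\to0$ for every $w\in C$, whether or not $w$ is a solution. So these mappings lack that property unless ${\rm SOL}=C$.

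(c) The condition $\alpha_n/\beta_n\to0$ enters only in the choice of $N$. It cannot be replaced by $\alpha_n\to0$. Let $H=C=\mathbb R$, $Ax=x$, $s=\frac12$, $x_1=1$ and $\alpha_n=\beta_n=1/(n+1)$. Then ${\rm SOL}=\{0\}$ and $Tw=w/2$. If $x_n\ge\frac12$, then $x_{n+1}\ge\frac12(1-\frac{\alpha_n}2)(1+\alpha_n)\ge\frac12$. By induction, the iterates stay away from the solution. $\Diamond$

## 5 Final Remarks

The proof of Theorem 4.3 uses only two properties of the mapping $T:C\to C$: the decrease in Lemma 4.1, and its uniformity on bounded closed convex sets without solutions. To obtain the same conclusion for an anchored method with a different projection step or line search, it therefore suffices to verify these two statements about a single step.
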